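# Regret Exponents of Non-Conservative Regularizers in Normed Vector Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded strongly convex regularizer yields regret $O(\sqrt T)$. We determine how much of this guarantee survives when the gradient of the regularizer is replaced by a bounded strongly monotone operator without a potential. Under monotonicity alone, no regret exponent below $1$ is guaranteed: for every $\delta>0$, some Banach space carries such an operator although every algorithm suffers regret $\Omega(T^{1-\delta})$ on its unit ball. If the operator is also $n$-cyclically monotone, the worst possible regret exponent is $\frac12+\Theta(\frac1n)$. Hence no finite order of cyclic monotonicity can replace a potential. In all these spaces the operator still gives regret $O(\sqrt T)$ when the feedback arrives in random order.

## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner repeatedly selects a point $x_t$ of a convex set $C$ and is then shown a convex loss $\varphi_t$. Its performance against $z\in C$ is measured by
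$$\operatorname{regret}(z)=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z).$$

Mirror descent and dual averaging control the regret through the curvature of a regularizer $\psi$, and this mechanism is universal. Building on the renorming theorem of Pisier (1975), Sridharan and Tewari (2010) and Srebro et al. (2011) showed that uniformly convex regularizers attain every achievable polynomial rate up to logarithms. Gatmiry et al. (2024) showed that in finite dimension a strongly convex regularizer attains the optimal coefficient of $\sqrt T$ up to a constant.

Following Gemp and Mahadevan (2016), Meng and Liu (2021) describe the game as an alternation of two monotone maps: $\partial\varphi_t$ for the adversary and $\partial\psi^\star$ for the learner. They show that the adversary's map need not be conservative, that is, need not have a potential. For the learner's map, they remark that a conservative choice is always available.

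The regret bounds, however, depend on the curvature of that choice. This raises the question studied here: *does a bounded strongly monotone operator guarantee a convex regularizer with comparable curvature, and if not, what regret does it guarantee?* If the operator is also Lipschitz, the space is isomorphic to a Hilbert space (Borchard and Wachsmuth, 2025, Theorem 2.6), so the question concerns operators that are merely bounded. We obtain three results.

- **Strong monotonicity guarantees no exponent below 1.** For every $\delta>0$, we construct a space with a bounded strongly monotone operator and minimax regret $\Omega(T^{1-\delta})$. Every bounded convex regularizer on its unit ball has modulus $O(\varepsilon^{1/\delta})$.
- **Cyclic monotonicity of order $n$ guarantees the exponent $\frac12+\Theta(\frac1n)$.** We prove both the upper and the lower bound. The upper bound on the exponent does not depend on the size of the operator.
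- **In random order, no potential is needed.** A bounded strongly monotone operator gives regret $O(\sqrt T)$ in our spaces, for convex losses and for monotone feedback.

Our spaces are modeled on the tree space of James (1974) and the interpolation spaces of Pisier and Xu (1987). We also use the heavy paths of Sleator and Tarjan (1983), and Asplund's (1970) relation between numerical ranges and $n$-cyclic monotonicity.

## 2 Preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $C$ and dual $E^*$.

**Definition 1 ($n$-Cyclically Monotone).** Let $n\geqslant2$. A map $A$ from a subset of a normed space to its dual is $n$-cyclically monotone if
$$\sum_{i=1}^n\langle Ax_i,x_{i+1}-x_i\rangle\leqslant0,\qquad x_{n+1}=x_1,$$
for all $x_1,\dots,x_n$ in its domain.

Points may be repeated, so each order implies all lower orders. Order $2$ is monotonicity.

**Definition 2 ($n$-Regularizer).** An $n$-regularizer on $E$ with bound $R$ is an $n$-cyclically monotone map $M\colon C\to E^*$ such that
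$$\|Mx\|\leqslant R,\qquad\langle Mx-My,x-y\rangle\geqslant\|x-y\|^2,\qquad\forall x,y\in C.$$

**Remark.** If $M$ is an $n$-regularizer for every $n$, it is a selection of $\partial\psi$ for a convex function $\psi$ (Rockafellar, 1966). Integration along segments shows that $\psi$ is $1$-strongly convex with oscillation at most $2R$ on $C$. This is the classical setting, with regret $O(\sqrt{RT})$.

The following lemma transfers an operator to a quotient space.

**Lemma 3 (Descent).** *Let $Z$ be a reflexive Banach space, $Q\colon Z\to E$ a bounded linear map, and $P\subset Z$ a bounded closed convex set with $Q(P)\supset2C$. Let $A\colon P\to Z^*$ be bounded, $n$-cyclically monotone and weakly continuous along segments. Suppose that for some $c>0$,*
$$\langle Az-Az',z-z'\rangle\geqslant c\|Qz-Qz'\|^2,\qquad\forall z,z'\in P.$$
*Then $E$ has an $n$-regularizer.*

All lemmas are proved in the appendices.

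## 3 Online Linear Optimization

In round $t$, the learner selects $x_t\in C$ as a function of the past, and the adversary reveals $\ell_t\in E^*$ with $\|\ell_t\|\leqslant1$. The minimax regret is
$$V_T(E)=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\ \sup_{z\in C}\ \sum_{t=1}^T\langle\ell_t,x_t-z\rangle\leqslant2T.$$
By linearization, the value is the same for convex losses with subgradients in the dual unit ball, and for monotone operators with values in that ball (Meng and Liu, 2021, Section 7).

The worst regret exponent compatible with an $n$-regularizer is
$$\gamma_n=\sup\Big\{\limsup_{T\to\infty}\frac{\ln V_T(E)}{\ln T}\ \Big|\ E\neq\{0\}\text{ has an $n$-regularizer}\Big\}.$$

**Theorem 4 (Regret Exponents).** *We have $\gamma_2=1$, and for every $n\geqslant3$,*
$$\frac12+\frac1{6n}\leqslant\gamma_n\leqslant\frac12+\frac6n.$$
*The lower bounds hold even if $E$ is required to be reflexive.*

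Section 4 proves the upper bound. Sections 5 and 6 prove the lower bounds.

## 4 Regret Analysis

We use the following known bound (Srebro et al., 2011, Section 4):
$$V_T(E)\leqslant2\sup\mathbb E\Big\|\sum_{t=1}^T\epsilon_tg_t\Big\|.\tag{1}$$
Here the $\epsilon_t$ are independent uniform signs, and the supremum is over functions $g_t=g_t(\epsilon_1,\dots,\epsilon_{t-1})$ with values in the unit ball of $E^*$.

**Theorem 5 (Regret with an $n$-Regularizer).** *Let $k\geqslant2$ be an integer and $n\geqslant3k-1$. If $E$ has an $n$-regularizer $M$ with bound $R$, then*
$$V_T(E)\leqslant12\sqrt R\;T^{1/2+a},\qquad a=\log_2\frac k{k-1}.$$

*Proof.* For $x,x+d\in C$, define
$$W(x,d)=\frac1{k-1}\sum_{i=1}^{k-1}\Big\langle M\Big(x+\frac{i}{k-1}d\Big)-Mx,\ d\Big\rangle.$$
Strong monotonicity and boundedness give $\frac12\|d\|^2\leqslant W(x,d)\leqslant4R$.

Put $\rho=(k-1)/k$. Suppose that $x$, $y=x+d$ and $y+e$ lie in $C$. Go from $x$ to $y$ in $k$ equal steps, then to $y+e$ in $k$ equal steps, and back to $x$ in $k-1$ equal steps. This cycle has $3k-1$ vertices. Its three sides contribute
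$$\langle Mx,d\rangle+W(x,\rho d),\qquad\langle My,e\rangle+W(y,\rho e),\qquad-\langle Mx,d+e\rangle-W(x,d+e)$$
to the sum in Definition 1. Therefore
$$W(x,\rho d)+W(y,\rho e)+\langle My-Mx,e\rangle\leqslant W(x,d+e).\tag{2}$$

We claim that every $C$-valued martingale $X_0,\dots,X_{2^j}$ on a finite probability space satisfies
$$\mathbb E\,W(X_0,X_{2^j}-X_0)\geqslant\frac{\rho^{2j}}2\sum_{t=1}^{2^j}\mathbb E\|X_t-X_{t-1}\|^2.$$
The case $j=0$ is the lower bound on $W$. For $j\geqslant1$, apply (2) with $x=X_0$, $y=X_{2^{j-1}}$ and $y+e=X_{2^j}$. The term $\langle My-Mx,e\rangle$ has mean zero. The processes $x+\rho(X_t-x)$ on the first half and $y+\rho(X_t-y)$ on the second half are again $C$-valued martingales. Applying the induction hypothesis to them proves the claim.

A martingale of length $T$ can be padded to a length $2^j<2T$. Since $a\leqslant1$,
$$\sum_{t=1}^T\mathbb E\|X_t-X_{t-1}\|^2\leqslant8R(2T)^{2a}\leqslant32RT^{2a}.$$
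Let $X$ be any $C$-valued function of the signs, and put $X_t=\mathbb E[X\mid\epsilon_1,\dots,\epsilon_t]$. Then
$$\mathbb E\Big\langle\sum_t\epsilon_tg_t,X\Big\rangle=\sum_t\mathbb E\langle\epsilon_tg_t,X_t-X_{t-1}\rangle\leqslant\sqrt{32R}\;T^{1/2+a}.$$
Take the supremum over $X$ and apply (1). ∎

**Remark.** Inequality (2) replaces the cosine rule for Bregman divergences. The missing potential costs a contraction by $\rho$ each time the horizon doubles.

The upper bound of Theorem 4 is trivial for $n\leqslant12$. For larger $n$, take $k=\lfloor(n+1)/3\rfloor$. For $n=13$ and $n=14$, we get $a=\log_2\frac43$ and $a=\log_2\frac54$, both below $6/n$. For $n\geqslant15$, we get $a\leqslant3/((n-4)\ln2)\leqslant6/n$.

## 5 Flow Regularizers

This section reduces the lower bounds to a problem on finite trees.

A *tree of depth $m$* is a finite rooted tree with ordered children and all leaves at depth $m\geqslant1$. Its *nodes* are the vertices other than the root, and $|v|$ is the depth of $v$. A *signed flow* is a real function $x$ on the nodes whose value at each non-leaf node is the sum of its values at the children. Its *mass* is $\mu(x)=\sum_{|v|=1}x_v$. A *flow* is a nonnegative signed flow. Equivalently, it is a nonnegative combination of indicators of root-to-leaf paths.

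Given a flow $x$ and a non-leaf node $v$, let $h(v)$ be the first child of $v$ at which $x$ is largest. The map $h$ is injective, and nodes in its image are called *heavy*. Nodes of depth $1$ are never heavy. With the convention $w_{h(v)}=0$ at leaves, put
$$G_x(w)=\sum_v(w_v-w_{h(v)})^2+\sum_{v\text{ not heavy}}w_v^2=2\sum_vw_v(w_v-w_{h(v)}).\tag{3}$$

**Definition 6 (Flow Regularizer).** A flow regularizer of order $n$ and cost $\Lambda$ is a continuous $n$-cyclically monotone map $A$ from the flows to the dual of the space of signed flows such that, for all flows $x,y$,
$$|\langle Ax,y\rangle|\leqslant\Lambda\mu(x)\mu(y),\qquad\langle Ax-Ay,x-y\rangle\geqslant\int_0^1G_{y+t(x-y)}(x-y)\,dt.$$

The gradient of $2\sum_vx_v^2$ is a flow regularizer of cost $4m$. We show that any polynomial saving over this cost produces a space with regret exponent above $\frac12$.

We work on the infinite binary tree, whose nodes are the nonempty binary words. A word has *level $j$* if its length is divisible by $2^j$. For a possibly empty word $b$ of level $j$, the extensions of $b$ by $1,\dots,2^j$ letters form a *$j$-block*, which is a tree of depth $2^j$ with root $b$. The $j$-blocks partition the nodes, and their leaves are the nodes of level $j$.

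Let $F_j$ be the space of functions that are signed flows on every $j$-block and satisfy
$$\|x\|_j^2=\sum_{j\text{-blocks }B}\Big(\sum_{u\text{ leaf of }B}|x_u|\Big)^2<\infty.$$
This is an $\ell_2$-sum of finite-dimensional spaces, so it is reflexive. Also $|x_v|\leqslant\|x\|_j$ for every node $v$.

For $j\leqslant k$, the level-$j$ nodes of a $k$-block $B$ form a tree $B^j$ of depth $2^{k-j}$, with children ordered lexicographically. A flow on $B$ restricts to a flow on $B^j$ of the same mass. Write $G_x^{B^j}$ for the form (3) on this tree.

**Lemma 7 (Decomposition).** *Let $x,w\in F_k$ with $x\geqslant0$. For $j\leqslant k$, put $g_j^2=\sum_BG_x^{B^j}(w)$, where $B$ ranges over the $k$-blocks, and put $g_{k+1}=0$. Then*
$$w=\sum_{j=0}^kw^{(j)},\qquad\text{where } w^{(j)}\in F_j\text{ and }\|w^{(j)}\|_j\leqslant5(g_j+g_{j+1}).$$

**Theorem 8 (From Trees to Spaces).** *Let $0\leqslant\beta<1$. Suppose that for every $m$, every tree of depth $m$ has a flow regularizer of order $n$ and cost at most $c_0m^\beta$. Then for every $\kappa>\beta/2$, there are a reflexive space $E$ with an $n$-regularizer and a constant $c>0$ such that $V_T(E)\geqslant cT^{1-\kappa}$ for all $T$.*

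*Proof.* **The space.** Let $Z$ be the reflexive space of sequences $z=(x_k^+,x_k^-)_{k\geqslant0}$ with $x_k^\pm\in F_k$ and
$$\|z\|^2=\sum_{k,\pm}4^{\kappa k}\|x_k^\pm\|_k^2<\infty.$$
The series $Qz=\sum_k(x_k^+-x_k^-)$ converges pointwise, and $|(Qz)_v|\leqslant c_1\|z\|$ with $c_1^2=2\sum_k4^{-\kappa k}$. Thus $\ker Q$ is closed. Let $E=Q(Z)$ with the quotient norm. It is reflexive, and $|x_v|\leqslant c_1\|x\|$ on $E$.

Let $P$ be the set of nonnegative $z$ with $\|z\|\leqslant3$. Any $z\in Z$ can be made nonnegative by splitting each $x_k^+-x_k^-$ according to the signs of its leaf values. This preserves $Qz$ and multiplies the norm by at most $\sqrt2$. Hence $Q(P)\supset2C$.

**The operator.** For $j\leqslant k$, apply a flow regularizer on $B^j$ for every $k$-block $B$, and sum over $B$. This defines an operator $A_{j,k}$ on the nonnegative cone of $F_k$. Splitting by signs as above and using Cauchy–Schwarz gives
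$$|\langle A_{j,k}x,y\rangle|\leqslant c_02^{\beta(k-j)}\|x\|_k\|y\|_k,\qquad\forall y\in F_k.$$
Put
$$\tau=\kappa-\beta/2,\qquad\sigma=\sum_{i\geqslant0}2^{-\tau i},\qquad\omega_{j,k}=4^{\kappa j}2^{\tau(k-j)}.$$
For $z=(x_k^\pm)\in P$ and $z'=(y_k^\pm)\in Z$, define
$$\langle Az,z'\rangle=\sum_\pm\sum_{j\leqslant k}\omega_{j,k}\langle A_{j,k}x_k^\pm,y_k^\pm\rangle.$$
Since $\omega_{j,k}2^{\beta(k-j)}=4^{\kappa k}2^{-\tau(k-j)}$, the series converges absolutely and $\|Az\|\leqslant c_0\sigma\|z\|$. As a sum of $n$-cyclically monotone maps, $A$ is $n$-cyclically monotone. By dominated convergence, it is weakly continuous along segments.

**Strong monotonicity.** Let $z,z'\in P$ and $t\in[0,1]$. Apply Lemma 7 to each component of $z-z'$, taking for $x$ the corresponding component of $z'+t(z-z')$. This gives numbers $g_{j,k}^\pm$ and pieces $w_{k,\pm}^{(j)}$. Put
$$S(t)=\sum_\pm\sum_{j\leqslant k}\omega_{j,k}(g_{j,k}^\pm)^2.$$
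By Definition 6, $\langle Az-Az',z-z'\rangle\geqslant\int_0^1S(t)\,dt$. Cauchy–Schwarz and $\omega_{j,k}\leqslant\omega_{j+1,k}$ give
$$\sum_j4^{\kappa j}\Big(\sum_{\pm,\,k\geqslant j}\|w_{k,\pm}^{(j)}\|_j\Big)^2\leqslant50\sigma\sum_\pm\sum_{j\leqslant k}\omega_{j,k}(g_{j,k}^\pm+g_{j+1,k}^\pm)^2\leqslant200\sigma S(t).$$
When $S(t)<\infty$, the pieces are therefore absolutely summable at every node. Regrouping them by $j$ represents $Q(z-z')$ as a sum of elements of the spaces $F_j$, and shows that $\|Q(z-z')\|^2\leqslant200\sigma S(t)$. After integration over $t$, Lemma 3 provides an $n$-regularizer on $E$.

**The adversary.** Choose $k$ with $T\leqslant2^k<2T$ and draw a uniform word of length $2^k$. Let $v_t$ be its prefix of length $t$, and let $v_t'$ be the sibling of $v_t$. Play
$$\langle\ell_t,x\rangle=\frac{x_{v_t'}-x_{v_t}}{2c_1}.$$
Then $\|\ell_t\|\leqslant1$, and $\ell_t$ has conditional mean zero given the past. So every learner has expected loss zero. Let $X$ be $2^{-\kappa k}$ times the indicator of $\{v_1,\dots,v_{2^k}\}$. Then $X\in C$, and $\langle\ell_t,X\rangle=-2^{-\kappa k}/(2c_1)$ in every round. Hence $V_T(E)\geqslant T(2T)^{-\kappa}/(2c_1)$. ∎

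**Corollary 9 (No Conservative Replacement).** *In this space, let $\psi\colon C\to\mathbb R$ be bounded and let $\phi\geqslant0$ be nondecreasing. Suppose that every $x\in C$ has some $x^\psi\in E^*$ with*
$$\psi(y)\geqslant\psi(x)+\langle x^\psi,y-x\rangle+\phi(\|y-x\|),\qquad\forall y\in C.$$
*Then $\phi(\varepsilon)=O(\varepsilon^{1/\kappa})$ as $\varepsilon\to0$.*

*Proof.* At step $t$, the martingale $X_t=\mathbb E[X\mid v_t]$ changes by $2^{-\kappa k}/2$ in the coordinate $v_t$. Summing the hypothesis along this martingale and taking expectations gives
$$2^k\phi\big(2^{-\kappa k}/(2c_1)\big)\leqslant\sup\psi-\inf\psi$$
for every $k$. The claim follows because $\phi$ is nondecreasing. ∎

## 6 Instantiations

It remains to construct flow regularizers of small cost.

### 6.1 The Order is Two

**Proposition 10.** *On every tree, $\langle Ax,w\rangle=2\sum_v(x_v-x_{h(v)})w_v$ defines a flow regularizer of order $2$ and cost $2$.*

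*Proof.* The number $x_{h(v)}$ is a maximum of coordinates, so $A$ is continuous. A segment $x_t=y+tw$ splits into finitely many intervals on which $h$ is constant. Inside each of them, $\frac d{dt}\langle Ax_t,w\rangle=G_{x_t}(w)$ by (3). This proves the integral inequality, and hence monotonicity.

Along a root-to-leaf path $v_1,\dots,v_m$, with $x_{v_{m+1}}=0$,
$$0\leqslant\sum_s(x_{v_s}-x_{h(v_s)})\leqslant\sum_s(x_{v_s}-x_{v_{s+1}})\leqslant\mu(x).$$
Decomposing a flow into paths gives the cost. ∎

Theorem 8 with $\beta=0$ and $\kappa=\delta$ now gives $\gamma_2=1$. We also record the consequence
$$G_x(x)\leqslant2\mu(x)^2.\tag{4}$$

### 6.2 The Order is at Least Three

Proposition 10 takes a first difference along heavy paths. For higher orders, we take a fractional difference of convex statistics of the flow.

Let $n\geqslant3$ and $\alpha=2/n$. Write $1-(1-z)^\alpha=\sum_{l\geqslant1}b_lz^l$, so that $b_l>0$ and $\sum_lb_l=1$. Extend each $a\in\mathbb R^m$ by zero to $\mathbb Z$, and define
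$$(Na)_s=\sum_{l\geqslant1}b_l(a_s-a_{s+l}),\qquad1\leqslant s\leqslant m.$$

**Lemma 11 (Fractional Difference).** *The matrix $N$ is $n$-cyclically monotone, and*
$$\langle Na,a\rangle\geqslant\frac18\sum_{s=0}^m(a_s-a_{s+1})^2.$$
*If $a\geqslant0$, then $\sum_s(Na)_s\leqslant3m^{1-\alpha}\max_sa_s$.*

**Proposition 12.** *For $n\geqslant3$, every tree of depth $m$ has a flow regularizer of order $n$ and cost $O(m^{1-1/(3n)})$, with an absolute implied constant.*

*Proof.* **Step 1: pulling back a matrix.** Let $f=(f_1,\dots,f_m)$ be convex, positively homogeneous functions of a flow. Let $N'$ be an $n$-cyclically monotone matrix such that $N'f(x)\geqslant0$ for all flows $x$. Put $A_f0=0$, and otherwise
$$A_fx=\sum_s(N'f(x))_sDf_s(x),$$
where $Df_s(x)$ is a subgradient. Convexity and nonnegativity of the weights give
$$\langle A_fx,y-x\rangle\leqslant\langle N'f(x),f(y)-f(x)\rangle.$$
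Hence $A_f$ is $n$-cyclically monotone.

The functions used below are piecewise smooth along segments. For $x_t=y+tw$, the nondecreasing function $t\mapsto\langle A_fx_t,w\rangle$ therefore has derivative $\Gamma^f_{x_t}(w)$ almost everywhere, where
$$\Gamma_x^f(w)=\langle N'Df(x)w,Df(x)w\rangle+\sum_s(N'f(x))_sD^2f_s(x)[w,w].$$
Its increment over $[0,1]$ is at least the integral of this derivative. For $x\neq0$, the quadratic form $\Gamma_x^f$ is positive semidefinite and unchanged when $x$ is rescaled. Homogeneity also gives $\Gamma^f_x(x)=\langle A_fx,x\rangle$.

**Step 2: three statistics.** Put
$$K=4\lceil m^{\alpha/6}\rceil,\qquad\theta=4/K,\qquad\zeta=K^{-4},\qquad\eta=\theta\zeta/8.$$

(a) Let $p_s(x)=\sum_{|v|=s}x_v^2/\mu(x)$, with $N'=N$. This sequence is nonnegative and nonincreasing in $s$. Hence $(Np)_s\geqslant p_s-p_{s+1}\geqslant0$.

(b) Attach to the nodes independent variables $\nu_v$, uniform on $[0,\zeta]$. Rank the nodes of each depth by decreasing *score* $x_v+\nu_v\mu(x)$, breaking ties in a fixed order. For $1\leqslant i\leqslant K$, let $q_s^i(x)$ be $\mu(x)$ plus the sum of the $i$ largest scores at depth $s$. If there are fewer than $i$ nodes, take all of them. This function is convex and piecewise linear. We take $Dq_s^i$ to be the linear piece selected by the ranking, and $D^2q_s^i=0$.

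The ancestors of any $i$ nodes carry at least as much flow as those nodes. Thus $q_{s+l}^i\leqslant q_s^i+K\zeta\mu$. Since $q_s^i\geqslant\mu$, the matrix $N'=N+K\zeta I$ satisfies $N'q^i\geqslant0$.

(c) Let $H(a)=a^2$ for $0\leqslant a<\theta$ and $H(a)=2\theta a-\theta^2$ for $a\geqslant\theta$, with the convention $H''(\theta)=0$. Let
$$r_s(x)=\mu(x)+\frac{\mu(x)}\theta\sum_{|v|=s}H\Big(\frac{x_v}{\mu(x)}\Big),\qquad N'=\theta I.$$
The functions $p_s$ and $r_s$ are convex because they are perspectives of convex functions.

Define
$$A^0=\frac1\eta A_p+K\sum_{i=1}^K\mathbb E_\nu A_{q^i}+A_r,$$
and let $\Gamma_x$ be the same combination of the forms from Step 1.

**Step 3: the cost.** Each of these statistics satisfies $0\leqslant f_s\leqslant3\mu$ and $|Df_s(x)y|\leqslant3\mu(y)$ for flows $y$. For $r_s$, this uses $0\leqslant H'\leqslant2\theta$ and $0\leqslant aH'(a)-H(a)\leqslant\theta a$. Since the weights $N'f$ are nonnegative, Lemma 11 gives $|\langle A^0x,y\rangle|\leqslant\Lambda_0\mu(x)\mu(y)$ with
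$$\Lambda_0=O\Big(\frac{m^{1-\alpha}}\eta+K^2(m^{1-\alpha}+K\zeta m)+\theta m\Big)=O\Big(K^5m^{1-\alpha}+\frac mK\Big)=O(m^{1-\alpha/6}).$$
This bound makes $A^0$ continuous at $0$. At any other flow, ties between scores have probability zero, so $A^0$ is continuous there as well.

**Step 4: directions of zero mass.** We show that
$$G_x(u)\leqslant128\,\Gamma_x(u)\qquad\text{whenever }x\neq0\text{ and }\mu(u)=0.\tag{5}$$
Normalize $\mu(x)=1$. Let $u_s(i)$ be the value of $u$ at the node of depth $s$ and rank $i$. Set it to zero if there is no such node, in particular for $s=0$ and $s=m+1$. Put
$$U_s=\sum_{|v|=s}u_v^2,\qquad L_s=\sum_{|v|=s,\ x_v<\theta}u_v^2,\qquad\Delta_s=\mathbb E_\nu\sum_{i=1}^K\big(u_s(i)-u_{s+1}(i)\big)^2.$$
We have $D^2p_s[u,u]=2U_s$, $D^2r_s[u,u]=2L_s/\theta$ and $Dq_s^iu=\sum_{j\leqslant i}u_s(j)$. Lemma 11 and the inequality $\sum_{i=1}^K(a_i-a_{i-1})^2\leqslant4\sum_{i=1}^Ka_i^2$, with $a_0=0$, now give
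$$\Gamma_x(u)\geqslant\frac2\eta\sum_{s=1}^{m-1}(p_s-p_{s+1})U_s+\frac K{32}\sum_{s=0}^m\Delta_s+2\sum_{s=1}^mL_s.\tag{6}$$
Since $\zeta\leqslant\theta/4$, a node with $x_v\geqslant\theta$ can be outranked only by nodes of flow at least $\theta/4$. Its rank is thus at most $K$, so for every $\nu$,
$$U_s\leqslant L_s+\sum_{i\leqslant K}u_s(i)^2.\tag{7}$$

Write $G_x(u)=\sum_{s=0}^mG_s$, where $G_s$ collects the terms $(u_v-u_{h(v)})^2$ at depth $s$ and the non-heavy terms at depth $s+1$. By (7), $G_0=U_1\leqslant L_1+\Delta_0$ and $G_m=U_m\leqslant L_m+\Delta_m$. For $1\leqslant s<m$, there are two cases.

*Case 1: $p_s-p_{s+1}\geqslant\eta$.* By (7), $U_{s+1}\leqslant L_{s+1}+2\Delta_s+2U_s$. Hence
$$G_s\leqslant2U_s+2U_{s+1}\leqslant\frac6\eta(p_s-p_{s+1})U_s+2L_{s+1}+4\Delta_s.$$

*Case 2: $p_s-p_{s+1}<\eta$.* Let $J$ be the set of nodes of depth $s$ with $x_v\geqslant\theta/4$, so that $|J|\leqslant K$. Since $p_s-p_{s+1}\geqslant\sum_{|v|=s}x_v(x_v-x_{h(v)})$, we have
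$$\sum_{v\in J}(x_v-x_{h(v)})\leqslant\frac{4\eta}\theta=\frac\zeta2.\tag{8}$$
Consequently, every node of depth $s+1$ outside $h(J)$ has flow below $\theta/4$. The non-heavy terms, together with the difference terms for which $x_v<\theta$, therefore sum to at most $2L_s+2L_{s+1}$.

Now fix $v$ of depth $s$ with $x_v\geqslant\theta$. The scores of $v$ and $h(v)$ exceed $\theta/2$. At their depths, the scores outside $J$ and $h(J)$ are below $\theta/2$. Their ranks are thus determined, by the same rule, from the score vectors on $J$ and on $h(J)$.

These two vectors are independent and uniform on translates of a cube of side $\zeta$. By (8), their laws are within total variation distance $1/2$. If $P_i$ and $P_i'$ are the probabilities that $v$ and $h(v)$ have rank $i$, then the ranks agree with probability
$$\sum_{i\leqslant K}P_iP_i'\geqslant\frac1K\Big(\sum_{i\leqslant K}\min\{P_i,P_i'\}\Big)^2\geqslant\frac1{4K}.$$
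When they agree, $(u_v-u_{h(v)})^2$ is one of the summands defining $\Delta_s$, and different nodes $v$ give different summands. Hence
$$G_s\leqslant2L_s+2L_{s+1}+4K\Delta_s.$$
Summing over $s$ and comparing with (6) proves (5).

**Step 5: general directions.** Write a signed flow as $w=u+bx$ with $b=\mu(w)/\mu(x)$. By (4), (5) and $\Gamma_x(x)\leqslant\Lambda_0\mu(x)^2$,
$$G_x(w)\leqslant256\,\Gamma_x(u)+4\mu(w)^2\leqslant512\,\Gamma_x(w)+(512\Lambda_0+4)\mu(w)^2.$$
Define
$$\langle Ax,w\rangle=512\langle A^0x,w\rangle+(512\Lambda_0+4)\mu(x)\mu(w).$$
The added term is the gradient of a convex quadratic. By Step 1, $A$ is a flow regularizer of order $n$. Its cost is $O(m^{1-\alpha/6})$, and $\alpha/6=1/(3n)$. ∎

Apply Theorem 8 with $\beta=1-1/(3n)$, and let $\kappa$ decrease to $\beta/2$. This gives $\gamma_n\geqslant\frac12+\frac1{6n}$ and completes the proof of Theorem 4.

## 7 Online Monotone Optimization

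The lower bounds depend on the adversary choosing the order of its moves. Suppose instead that it fixes $T$ monotone maps from $C$ to the unit ball of $E^*$. They are revealed in full, in uniformly random order, as $M_1,\dots,M_T$.

Following Meng and Liu (2021), write
$$\int_{z\to x}M_t=\int_0^1\langle M_t(z+s(x-z)),x-z\rangle\,ds,\qquad\operatorname{regret}^1(z)=\sum_{t=1}^T\inf_{y\in C}\Big(\int_{z\to y}M_t+\int_{y\to x_t}M_t\Big).$$
For subgradient maps of convex losses, this is the usual regret.

An *equilibrium* of a monotone map $A\colon C\to E^*$ is a point $x\in C$ with $\langle Ay,x-y\rangle\leqslant0$ for all $y\in C$. Any finite set of these inequalities is solvable (Debrunner and Flor, 1964). When $E$ is reflexive, weak compactness therefore gives an equilibrium.

The next proof adapts the standard stability argument (Bousquet and Elisseeff, 2002; for random order, see Sherman et al., 2021).

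**Proposition 13 (Regret in Random Order).** *Let $E$ be reflexive, with a $2$-regularizer $M$ of bound $R$. Put $\lambda_t=\sqrt{t/R}$, and let $x_t$ be the equilibrium of $A_t=\lambda_tM+\sum_{s<t}M_s$. Then every $z\in C$ that does not depend on the order satisfies*
$$\mathbb E\operatorname{regret}^1(z)\leqslant8\sqrt{RT}.$$

*Proof.* Let $\hat x_t$ be an equilibrium of $A_t+M_t$. Put $d=x_t-\hat x_t$, $y=x_t-d/4$ and $\hat y=\hat x_t+d/4$. The equilibrium conditions give $\langle A_ty,d\rangle\leqslant0\leqslant\langle(A_t+M_t)\hat y,d\rangle$. Hence
$$\frac{\lambda_t}2\|d\|^2\leqslant\langle A_ty-A_t\hat y,d\rangle\leqslant\langle M_t\hat y,d\rangle\leqslant\|d\|,$$
so $\|d\|\leqslant2/\lambda_t$. The same computation without the extra operator shows that these equilibria are unique.

Integrating the equilibrium condition for $\hat x_t$ along the segment from $z$ gives $\sum_{s\leqslant t}\int_{z\to\hat x_t}M_s\leqslant2\lambda_tR$. The point $\hat x_t$ is a symmetric function of $M_1,\dots,M_t$, so $\mathbb E\int_{z\to\hat x_t}M_t\leqslant2\lambda_tR/t$. Taking $\hat x_t$ as the intermediate point, round $t$ contributes at most
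$$\frac{2\lambda_tR}t+\frac2{\lambda_t}=4\sqrt{R/t}$$
in expectation. Sum over $t$. ∎

**Remark.** On the unit ball of the space from Section 6.1, one regularization rule thus has regret $O(\sqrt T)$ for all $1$-Lipschitz convex losses in random order. In adversarial order, every algorithm has regret $\Omega(T^{1-\delta})$. For linear losses, gaps of this kind correspond to the known gap between Rademacher type and martingale type (Pisier and Xu, 1987). Here the fast rate covers nonlinear losses and comes from regularization, although Corollary 9 excludes every bounded strongly convex regularizer when $\delta<\frac12$.

## 8 Conclusions and Future Work

The two players depend on potentials in different ways. Dropping the adversary's potential leaves the value of the game unchanged. Replacing the learner's potential by $n$-cyclic monotonicity raises the guaranteed regret exponent by $\Theta(1/n)$, and under monotonicity alone the exponent can be arbitrarily close to $1$.

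We have not determined the constant in $\Theta(1/n)$, nor whether $\gamma_3<1$. The formula $\gamma_n=\frac12+\frac1n$ is consistent with Theorem 4 and is correct for $n=2$, but we have not proved either inequality for $n\geqslant3$. Theorem 5 also passes through the minimax bound (1), and it remains open to attain its rate by an efficient update rule that only evaluates $M$.

## Appendix A: Proof of Lemma 3

We use the theorem of Browder (1965) and Hartman and Stampacchia (1966). If $A$ is monotone and weakly continuous along segments of a nonempty bounded closed convex subset of a reflexive space, then that set contains a point $z_0$ with $\langle Az_0,z-z_0\rangle\geqslant0$ for all $z$ in the set.

For $x\in C$, let $z_x$ be such a point for $P\cap Q^{-1}(x)$. Define
$$f_x(y)=\inf\{\langle Az_x,z-z_x\rangle\mid z\in P,\ Qz=y\},\qquad y\in2C.$$
This function is convex and vanishes at $x$. Its absolute value is at most $b=\sup_P\|A\|\cdot\operatorname{diam}P$. It is therefore continuous on the interior of $2C$ and has a subgradient $Mx\in E^*$ at $x$.

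For $\|d\|\leqslant1$, we have $\langle Mx,d\rangle\leqslant f_x(x+d)\leqslant b$, so $\|Mx\|\leqslant b$. For $y\in C$,
$$\langle Mx,y-x\rangle\leqslant f_x(y)\leqslant\langle Az_x,z_y-z_x\rangle.$$
Summing around a cycle shows that $M$ is $n$-cyclically monotone. Summing over $(x,y)$ and $(y,x)$ gives
$$\langle Mx-My,x-y\rangle\geqslant\langle Az_x-Az_y,z_x-z_y\rangle\geqslant c\|x-y\|^2.$$
Thus $M/c$ is an $n$-regularizer. ∎

## Appendix B: Proof of Lemma 7

Let $h_j$ be the heavy-child map of $x$ in the trees $B^j$, and call the nodes in its image *$j$-heavy*. Each $j$-block has at most one $j$-heavy leaf. Let $y_j\in F_j$ equal $w$ at the $j$-heavy nodes and $0$ at the other nodes of level $j$. Then $y_j$ is supported on at most one path in each $j$-block, and $y_k=0$.

Write $|\cdot|_j$ for the Euclidean norm of the restriction to the nodes of level $j$. The non-heavy terms in (3) give $|w-y_j|_j\leqslant g_j$.

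Let $j<k$, and let $v$ have level $j$ but not level $j+1$. Then $y_{j+1}(v)$ is the sum of $y_{j+1}(u)$ over the extensions $u$ of $v$ by $2^j$ letters. Suppose that one such $u$ is $(j+1)$-heavy. It is then the first maximizer of $x$ among all leaves of its $(j+1)$-block, and hence among those below $v$. So $u=h_j(v)$. Whether or not such a $u$ exists, we obtain
$$y_{j+1}(v)=y_{j+1}(h_j(v)).$$
Thus $e=w-y_{j+1}$ satisfies $e_v=(w_v-w_{h_j(v)})+e_{h_j(v)}$. The nodes $h_j(v)$ are distinct and have level $j+1$. It follows that $|e|_j\leqslant g_j+2g_{j+1}$, and therefore
$$|y_j-y_{j+1}|_j\leqslant2(g_j+g_{j+1}).$$

The function $y_j-y_{j+1}$ is a signed flow on each $j$-block, with at most two nonzero leaves there. Hence
$$\|y_j-y_{j+1}\|_j\leqslant2\sqrt2\,(g_j+g_{j+1}).$$
Each $0$-block has two leaves, so $\|w-y_0\|_0\leqslant\sqrt2\,g_0$. Finally,
$$w=(w-y_0)+\sum_{j<k}(y_j-y_{j+1}).$$
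Assign the first term to $w^{(0)}$ and the $j$-th summand to $w^{(j)}$. The bound follows from $3\sqrt2<5$. ∎

## Appendix C: Proof of Lemma 11

For $a\in\mathbb C^m$, put $\hat a(\omega)=\sum_sa_se^{-\mathrm is\omega}$. With the Hermitian inner product, Parseval's identity gives
$$\langle Na,a\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{\mathrm i\omega})^\alpha|\hat a(\omega)|^2\,d\omega.$$
The integrand lies in the convex sector $|\arg z|\leqslant\alpha\pi/2=\pi/n$, and so does the integral.

Given real vectors $a^1,\dots,a^n$, with $a^{n+1}=a^1$, expand $a^j=\sum_{k=0}^{n-1}e^{2\pi\mathrm ijk/n}d_k$. Then
$$\sum_{j=1}^n\langle Na^j,a^j-a^{j+1}\rangle=n\sum_{k=1}^{n-1}(1-e^{-2\pi\mathrm ik/n})\langle Nd_k,d_k\rangle.$$
Each factor $1-e^{-2\pi\mathrm ik/n}$ has argument at most $\pi/2-\pi/n$ in absolute value. Every summand therefore has nonnegative real part, which proves $n$-cyclic monotonicity.

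Next,
$$\operatorname{Re}(1-e^{\mathrm i\omega})^\alpha\geqslant\cos(\pi/n)\,|1-e^{\mathrm i\omega}|^\alpha\geqslant\frac18|1-e^{\mathrm i\omega}|^2.$$
Parseval's identity turns this into the stated quadratic bound.

Finally, the sum of column $s$ of $N$ is
$$1-\sum_{l<s}b_l=\prod_{l=1}^{s-1}\Big(1-\frac\alpha l\Big)\in[0,s^{-\alpha}].$$
Since $\alpha\leqslant2/3$, we have $\sum_{s\leqslant m}s^{-\alpha}\leqslant3m^{1-\alpha}$. This proves the last assertion. ∎
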